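# The O.D.E. Limit of Adaptive Lexicographic Scheduling in Multi-Class Queues Can Have Exponentially Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhattacharya, Georgiadis, Tsoucas and Viniotis scheduled a multi-class $M/GI/1$ queue by ranking the classes according to their measured performance ratios. They showed that, as the gain tends to zero, these ratios follow a piecewise linear path. We construct $M/M/1$ queues with $N$ classes in which, after a small decrease in one arrival rate, the path from the old optimum to the new one has at least $2^{\lfloor (N-3)/7\rfloor}$ pieces. The arrival rates span many orders of magnitude, but all data have polynomial bit length. For data given in binary, it is NP-hard to decide whether one specified class ever ranks strictly above another along the path. In contrast, there are at most $N^3$ pieces if the objectives are equal, if the mean service times are equal, or if the two are proportional. The construction also gives exponentially many pieces for total variation flow on graphs with weighted vertices and edges.

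Keywords: Stochastic Scheduling, Fluid Limits, Lexicographic Optimization, Gradient Flows, Computational Complexity.

## 1 Introduction

A single server is shared, without preemption, by $N$ classes of customers with Poisson arrivals. Class $i$ has a response time objective $g_i$, and its performance ratio is its mean response time divided by $g_i$. Let $\theta^*$ be the achievable vector of ratios that is lexicographically smallest when its entries are sorted in non-increasing order. Bhattacharya, Georgiadis, Tsoucas and Viniotis [2] proved that a simple adaptive rule attains $\theta^*$. The rule keeps a running estimate of each ratio, called the index of the class, and in every busy period it favors the classes with larger indices.

To describe how the rule reacts to a change of parameters, they established a functional law of large numbers [2, Theorem 5.2]. It is proved for the version of the rule with known arrival rates and constant gain $\gamma$. As $\gamma\to0$, the indices converge on the time scale $1/\gamma$ to the solution of

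$$\theta(t)=\theta_0+\int_0^t\big(\Theta(\theta(s))-\theta(s)\big)\,ds. \tag{1}$$

Here $\Theta(\theta)$ is the lexicographic optimum among the policies that respect the strict inequalities between the coordinates of $\theta$. A *piece* of the limit is a maximal time interval on which $\Theta(\theta(t))$ is constant. During a piece the indices move along a line segment.

When all initial indices are equal there is one piece, and the limit is explicit. For other initial conditions the limit is described in [2] one piece at a time, and convergence is proved by induction over the pieces. It is natural to look for a shorter description. The end point $\theta^*$ can be computed in polynomial time [8], [9], and (1) is a time change of the gradient flow of a convex function. In this paper we show that there is in general no short list of pieces, and that the priorities along the path are hard to predict.

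Our main result is Theorem 3.1. For every $N\ge10$ it gives an $M/M/1$ queue that starts at its optimum and then undergoes a small decrease in one arrival rate. The resulting limit has at least $2^{\lfloor(N-3)/7\rfloor}$ pieces before time $\ln 2$. In Section 4 we show that, for such changes and for data given in binary, it is NP-hard to decide whether class $p$ ever has a larger index than class $q$. Counting the occasions on which it does is #P-hard.

In Section 5 we prove a bound of $N^3$ pieces under an ordering condition on the classes. The condition holds, for example, if the objectives are equal or the mean service times are equal. Approximate equality is not enough, since the mean service times in Theorem 3.1 can be arbitrarily close to one another. Section 6 carries the lower bound over to total variation flow on graphs with vertex and edge weights.

The construction treats the indices as particles on a vertical line. The velocity of a particle increases with the load above it. We build a cluster that reacts when this load takes three values in succession, which we label $1,0,2$. At value $1$, six light particles move away from the center of the cluster. At value $0$, they turn back and pass through the center one after another. At value $2$, a heavy particle presses the cluster back into a single point. Each passage changes the load above the center, and the six passages produce the sequence $1,0,2,1,0,2$ on a smaller scale. A smaller cluster placed at the center therefore goes through the whole cycle twice.

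These are worst-case results about the exact path. The loads of the classes differ by factors as large as $2^{\Theta(N^2)}$, and most pieces are very short. We do not claim that $\theta(t)$ is hard to approximate, or hard to evaluate at a single given time. A gap also remains between our lower bound and the general upper bound $N^N$ of Lemma 2.1.

We turn to earlier work. The adaptive method of [2] was extended to separable costs and Bernoulli feedback in [1], and related policies were developed in [16]. Rates of convergence of greedy iterations to a lexicographically optimal base are given in [12]. Gradient flows of polyhedral convex functions arise as fluid limits of max-weight scheduling [18] and in imaging, and are known to have finitely many pieces [5], [14]. An example in [14] shows that ties can be broken as well as formed in total variation flow on a graph. We know of no earlier superpolynomial lower bound for (1) or for that flow.

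Our particles resemble the sticky particles of [3] and [13]. There, clusters only merge, or different types pass one another in a fixed order, and the number of collisions is polynomial. Recursive doubling goes back to Klee and Minty [15]. Exponential examples are also known for the Lasso path [17] and for equilibria in fluid queueing networks [6]. The idea of making a long path enumerate subset sums is taken from Disser and Skutella [7]. The difficulty in our setting is that there is no network or constraint matrix to design. A class has three parameters, and the other classes affect its velocity only through the total load ahead of it and one constant common to all classes.

Our notation is as follows. For weights $r_i$ we write $r(S)=\sum_{i\in S}r_i$. A dot denotes a time derivative. The constants implied by $O(\cdot)$ are absolute. The number $\epsilon>0$ is rational and smaller than a suitable absolute constant; in particular, it need not depend on $N$.

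## 2 Problem formulation

This section defines the limit and records the two properties of it that we use.

Let $\mathcal N=\{1,\dots,N\}$. Class $i$ has arrival rate $\lambda_i>0$, mean service time $1/\mu_i$ and load $\rho_i=\lambda_i/\mu_i$, and $\rho(\mathcal N)<1$. Let $W<\infty$ be the mean residual service time seen by an arrival. For exponential service times, $W=\sum_i\rho_i/\mu_i$. Set

$$F(S):=\frac{W\rho(S)}{1-\rho(S)}+\sum_{i\in S}\frac{\rho_i}{\mu_i},\qquad S\subset\mathcal N. \tag{2}$$

The vectors of ratios achievable by non-idling, non-preemptive, non-anticipative policies form the polytope (see [11], [2])

$$\mathcal A:=\Big\{v\in\mathbb R^N:\ \sum_{i\in S}\rho_ig_iv_i\ge F(S)\text{ for all }S,\text{ with equality for }S=\mathcal N\Big\}. \tag{3}$$

A set $S$ is *tight* for $v$ if its constraint holds with equality. Let $\mathcal A(\theta)$ be the face of $\mathcal A$ on which all the sets $\{j:\theta_j\ge c\}$, $c\in\mathbb R$, are tight. This face is a product over the groups of classes tied in $\theta$. The vector $\Theta(\theta)$ is obtained by minimizing lexicographically in each factor. It depends only on the ordering of the coordinates of $\theta$, ties included.

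We use the inner product $\langle v,v'\rangle=\sum_i\rho_ig_iv_iv_i'$ and its norm. Since $F$ is supermodular, the following standard facts apply [8], [9].

**(F.1)** $\mathcal A(\theta)$ is the set of minimizers of $\langle\theta,\cdot\rangle$ over $\mathcal A$.

**(F.2)** $\Theta(\theta)$ and $\theta^*$ are the points of least norm in $\mathcal A(\theta)$ and $\mathcal A$, respectively. In particular, $\theta^*\in\mathcal A(\theta^*)$.

The substitution $y(t)=t\,\theta(\ln t)$ preserves the ordering of the coordinates and turns (1) into

$$\dot y(t)=\Theta(y(t)),\quad t\ge1,\qquad y(1)=\theta_0. \tag{4}$$

The pieces of $\theta$ correspond to the maximal intervals on which $y$ is affine. The next lemma is a known property of polyhedral gradient flows; compare [14, Proposition 4.2].

**Lemma 2.1.** *Equation (4) has a unique absolutely continuous solution. It has at most $N^N$ pieces, each closed on the left.*

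**Proof.** The function $\phi(y)=-\min_{v\in\mathcal A}\langle y,v\rangle$ is convex, and $\partial\phi(y)=-\mathcal A(y)$ by (F.1). We use the following theorem [4, Theorem 3.1]. For a finite convex function $\phi$, the inclusion $\dot y\in-\partial\phi(y)$ has a unique solution from each initial point. Its right derivative exists everywhere and is the element of least norm in $-\partial\phi(y)$. This derivative is right continuous and its norm is non-increasing. By (F.2), this solution is the unique solution of (4).

The map $\Theta$ takes at most $N^N$ values, so $\Theta(y(\cdot))$ is constant on a right neighborhood of every time. Suppose that its norm is constant on $[t,t')$, and put $v=\Theta(y(t))$. The chain rule and convexity give

$$-(t'-t)\|v\|^2=\phi(y(t'))-\phi(y(t))\ge-\int_t^{t'}\langle v,\dot y(s)\rangle\,ds.$$

Hence $\int_t^{t'}\|\dot y-v\|^2ds\le0$, and $\Theta(y(\cdot))=v$ on $[t,t')$. Different pieces therefore have velocities of different norms. □

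**Lemma 2.2.** *Let $v\in\mathcal A(y)$, and let $W_i:=g_iv_i-1/\mu_i$ be the corresponding mean waiting time of class $i$. With $A=\{j:y_j>y_i\}$ and $B=\{j\ne i:y_j\ge y_i\}$,*

$$\frac{W}{(1-\rho(A))(1-\rho(A)-\rho_i)}\ \le\ W_i\ \le\ \frac{W}{(1-\rho(B))(1-\rho(B)-\rho_i)}. \tag{5}$$

*In particular, $W\le W_i\le W/(1-\rho(\mathcal N))^2$, and $y_j>y_i$ implies $W_j\le W_i$.*

**Proof.** The sets $A$ and $B\cup\{i\}$ are tight. Comparing their equalities with the constraints for $A\cup\{i\}$ and $B$ gives (5). If $y_j>y_i$, then (5) yields $W_j\le W/(1-\rho(A))^2\le W_i$. □

By the *response* to a change of parameters we mean the solution of (1) for the new parameters, started at the lexicographic optimum for the old ones.

## 3 An exponential lower bound

Our aim in this section is the following result.

**Theorem 3.1.** *Let $N\ge10$ and $n=\lfloor(N-3)/7\rfloor$. There are an $M/M/1$ queue with $N$ classes and a decrease of $\lambda_N$ whose response has the following properties.*

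*(a) It has at least $2^n$ pieces in $[0,\ln2]$.*

*(b) There are classes $i_1,\dots,i_n$ and $j$ such that, for every $I\subset\{1,\dots,n\}$, on some subinterval of $[0,\ln 2]$ we have $\theta_{i_l}>\theta_j$ for all $l\in I$ and $\theta_{i_l}<\theta_j$ for all $l\notin I$.*

*All mean service times can be taken arbitrarily close to $2$, the objectives $g_1,\dots,g_{N-1}$ arbitrarily close to $3$, the total load arbitrarily close to $1/2$, and the decrease arbitrarily small.*

We first pass to a system of particles, then define the example, and finally analyze one of its stages.

### Reduction to a particle system

A *particle system* is a finite set $\mathcal C$ with masses $r_i>0$ and velocity laws $V_i(\xi)=k_i\xi+b_i$. We require $r(\mathcal C)\le2$, $|k_i-1|\le\epsilon$ and $|b_i|\le2$. Put $u(t)=1$ for $t<1$ and $u(t)=0$ for $t\ge1$.

A *motion with tolerance $\eta\ge0$* is a continuous path $x:[0,\infty)\to\mathbb R^{\mathcal C}$ with $x(0)=0$ and finitely many affine pieces, such that at all but finitely many times $\dot x_i=V_i(\xi_i)$, where

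$$u(t)+r(\{j:x_j>x_i\})-\eta\ \le\ \xi_i\ \le\ u(t)+r(\{j\ne i:x_j\ge x_i\})+\eta. \tag{6}$$

Statements about derivatives will always exclude finitely many times. We say that $i$ is *above* $j$, and $j$ is *below* $i$, if $x_i>x_j$. By (6),

$$x_i>x_j\quad\Longrightarrow\quad\xi_j\ge\xi_i+r_i-2\eta. \tag{7}$$

**Lemma 3.1.** *Consider a particle system on $\mathcal C=\{1,\dots,N-1\}$, let $0<\eta\le1$, and put $h=\epsilon\eta$. There are an $M/M/1$ queue with $N$ classes and a decrease of $\lambda_N$ by $h/2$ with the following property. Write the response in the form (4), and extend it by $y(t)=t\theta_0$ for $0\le t\le1$. Then*

$$x_i(t):=\frac3{2h}\,(y_i(t)-t),\qquad i\in\mathcal C,$$

*is a motion with tolerance $\eta$. Moreover, $1/\mu_i=2+O(\epsilon)$ for all $i$, $g_i=3+O(\epsilon)$ for $i<N$, and $\rho(\mathcal N)=1/2+O(\epsilon)$.*

**Proof.** For $i\in\mathcal C$ set

$$\rho_i=hr_i,\qquad g_i=\frac3{k_i},\qquad\frac1{\mu_i}=\frac{3+2hb_i}{k_i}-1-hr_i. \tag{8}$$

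For the last class set

$$\frac1{\mu_N}=2,\qquad g_N=20,\qquad\rho_N=\frac12\Big(1-\sum_{i\in\mathcal C}\frac{\rho_i}{\mu_i}\Big)+hu,$$

where $u=1$ before the change and $u=0$ after it. The parameters have the stated sizes, and $W=1+2hu$.

We have $\dot y\in\mathcal A(y)$ for the parameters in force at time $t$. This follows from (F.2) for $0<t<1$ and from (4) for $t>1$. By Lemma 2.2, $1\le W_i\le5$ for all $i$. Thus $\dot y_N\le7/20$, while $\dot y_i\ge1-O(h)$ for $i\in\mathcal C$. So class $N$ is strictly last at all positive times.

For $i\in\mathcal C$ define $\xi_i=(W_i-1-hr_i)/(2h)$. Uniformly for $0\le s\le2$,

$$\frac{1+2hu}{(1-hs)(1-hs-hr_i)}=1+hr_i+2h(u+s)+O(h^2).$$

Hence (5) gives (6) with an error $O(h)$, which is at most $\eta$. Finally, (8) gives

$$\dot y_i=\frac{W_i+1/\mu_i}{g_i}=1+\frac{2h}3V_i(\xi_i).\qquad\square$$

### The construction

Fix $n\ge1$. Define the scales

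$$\nu_l=\epsilon^{5l},\qquad a_1=1,\qquad a_{l+1}=\epsilon^4\nu_la_l, \tag{9}$$

and the reference loads

$$c_1=0,\qquad c_{l+1}=c_l+a_l+2a_{l+1}\quad(1\le l\le n),\qquad c_{n+2}=c_{n+1}+a_{n+1}.$$

Note that $a_l/a_{l+1}=\epsilon/\nu_{l+1}$. There are three kinds of particles.

*Lids.* For $1\le l\le n+2$, the lid $L_l$ has mass $a_l$ and law

$$V_{L_l}(\xi)=\xi+a_l-\nu_l\big(\xi-c_l-\tfrac32a_l\big). \tag{10}$$

*Timers.* For $1\le l\le n$ and $1\le k\le6$, the timer $T_{lk}$ has law

$$V_{T_{lk}}(\xi)=\xi+\sigma_k\,\epsilon\nu_l\big[(1+\alpha_k)(\xi-c_l-a_l)-a_l\big]. \tag{11}$$

The constants and masses are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\sigma_k$ | $+1$ | $+1$ | $-1$ | $+1$ | $+1$ | $-1$ |
| $\alpha_k$ | 0.10 | 0.11 | 0.13 | 0.40 | 0.41 | 0.43 |
| mass divided by $a_{l+1}$ | 1 | 1 | 2 | 1 | 1 | 2 |

*Probes.* We allow any further set $S_{n+3}$ of particles, possibly empty, whose total mass is at most $a_{n+3}$ and whose laws satisfy

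$$|V_j(\xi)-\xi|\le\epsilon^3\nu_{n+2}\big(|\xi-c_{n+2}|+a_{n+2}\big),\qquad\xi\in\mathbb R. \tag{12}$$

We call $l$ the *stage* of $L_l$ and $T_{lk}$. Let $S_l$ consist of the probes together with all lids and timers of stage at least $l$, and let $\mathcal C=S_1$. Since $|c_m-c_l|\le2a_l$ for $m>l$, the definitions give, for $1\le l\le n+2$,

$$r(S_l\setminus\{L_l\})\le10a_{l+1}, \tag{13}$$

$$|V_j(\xi)-\xi|\le\epsilon^3\nu_l\big(|\xi-c_l|+a_l\big),\qquad j\in S_{l+1}, \tag{14}$$

$$|V_j(\xi)-\xi|\le3\epsilon\nu_l\big(|\xi-c_l|+a_l\big),\qquad j\in S_l\setminus\{L_l\}. \tag{15}$$

In particular, $\mathcal C$ meets the requirements on a particle system. For the rest of the section we fix an arbitrary motion with tolerance $\eta\le a_{n+3}$.

### Preliminary results

We say that $S_l$ is *closed* when all its particles have the same position. For $j\in S_l$, the *outside load* of $j$ relative to $S_l$ is the interval

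$$\Big[\,u(t)+r(\{i\notin S_l:x_i>x_j\}),\ \ u(t)+r(\{i\notin S_l:x_i\ge x_j\})\,\Big].$$

The set $S_l$ has *level in $[z,z']$* if this interval lies in $[c_l+za_l,\,c_l+z'a_l]$ for every $j\in S_l$. When $z=z'$ we say that it has *level $z$*. Put

$$D_l:=\max_{j\in S_l}|x_j-x_{L_l}|.$$

**Lemma 3.2.** *Let $1\le l\le n+2$, and consider a time at which $D_l>0$.*

*(a) If $S_l$ has level in $[0,4\epsilon/\nu_l]$, then $\dot D_l\le2\nu_la_l$.*

*(b) If $S_l$ has level in $[2,4\epsilon/\nu_l]$, then $\dot D_l\le-\nu_la_l/3$.*

*In particular, a closed $S_l$ remains closed as long as its level is in the range of (b).*

**Proof.** Drop the subscript $l$ and write $\xi_L=c+\zeta a$. By (13), $-\epsilon\le\zeta\le5\epsilon/\nu$, and in case (b) also $\zeta\ge2-\epsilon$. Each $V_j$ is increasing with slope at most $2$, and $4\eta\le\epsilon\nu a$.

Suppose that $j\in S_l$ is above $L$. Then $\xi_j\le\xi_L+2\eta$ by (7). From (10) and (15),

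$$\dot x_j-\dot x_L\le-a+\nu a\big(\zeta-\tfrac32\big)+3\epsilon\nu a(|\zeta|+1)+4\eta\le-a/2.$$

Suppose that $j$ is below $L$. Then $\xi_j\ge\xi_L+a-2\eta$, and therefore

$$\dot x_L-\dot x_j\le\nu a\Big[\tfrac32-\zeta+3\epsilon(|\zeta|+2)+\epsilon\Big].$$

The bracket is at most $2$ for $\zeta\ge-\epsilon$, and at most $-1/3$ for $\zeta\ge2-\epsilon$. □

We now formalize the cycle $1,0,2$ of the Introduction. For $1\le l\le n+1$, an *$l$-episode* is an interval $[t_0,t_3]$ with marked times

$$t_0<t_1\le t_1'<t_2\le t_2'<t_3,\qquad\tau:=t_1-t_0,$$

that satisfy the following conditions.

**(E.1)** $S_l$ is closed at time $t_0$.

**(E.2)** $S_l$ has level $1$ on $(t_0,t_1)$, level $0$ on $(t_1',t_2)$, level $2$ on $(t_2',t_3)$, and level in $[0,2]$ throughout.

**(E.3)** The *transitions* $[t_1,t_1']$ and $[t_2,t_2']$ have length at most $\epsilon^2\nu_l\tau$.

**(E.4)** $t_2-t_1\ge\tau$ and $t_3-t_2'\ge6(t_2'-t_0)$.

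We also allow $t_2=t_2'=t_3=\infty$. In that case the level is $0$ at all times after $t_1'$, and (E.4) and the second transition are dropped.

**Lemma 3.3.** *In an $l$-episode, $L_l$ is above every other particle of $S_l$ throughout $(t_0,t_2']$. If $t_3<\infty$, then $S_l$ is closed at time $t_3$.*

**Proof.** At level $z\in\{0,1\}$, (6) and (13) give $\xi_{L_l}=c_l+za_l+O(a_{l+1})$. They also give $\xi_j\le c_l+(z+1)a_l+O(a_{l+1})$ for the other $j\in S_l$. By (10) and (15),

$$\dot x_{L_l}-\dot x_j\ge\big(\tfrac32-z-O(\epsilon)\big)\nu_la_l\ge\nu_la_l/3.$$

So the lid leads by at least $\nu_la_l\tau/3$ at time $t_1$. During the transitions all relative velocities within $S_l$ are $O(a_l)$. By (E.3) the lead decreases there by at most $O(\epsilon^2\nu_la_l\tau)$, which proves the first claim.

By Lemma 3.2(a), $D_l(t_2')\le2\nu_la_l(t_2'-t_0)$. Lemma 3.2(b) and (E.4) then give $D_l(t_3)=0$. □

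The next lemma shows that each timer passes each inner particle once, at nearly its prescribed time. Put $w_l:=\epsilon\nu_la_l$, so that $a_{l+1}=\epsilon^3w_l$.

**Lemma 3.4.** *Consider an $l$-episode with $l\le n$. For $1\le k\le6$ and $j\in S_{l+1}$ let*

$$\Delta_{kj}:=\sigma_k(x_{T_{lk}}-x_j)/w_l.$$

*There is a time $s_{kj}=t_1+(\alpha_k+O(\epsilon))\tau$ such that $\Delta_{kj}>0$ on $(t_0,s_{kj})$ and $\Delta_{kj}<0$ on $(s_{kj},t_2']$. Moreover, $\dot\Delta_{kj}\le-1/2$ on $(t_1',t_2)$.*

**Proof.** By Lemma 3.3, at level $z\in\{0,1\}$ both particles have $\xi=c_l+(z+1)a_l+O(a_{l+1})$. Then (11) and (14) give

$$\dot\Delta_{kj}=\alpha_k+O(\epsilon)\ \text{ on }(t_0,t_1),\qquad\dot\Delta_{kj}=-1+O(\epsilon)\ \text{ on }(t_1',t_2).$$

During a transition, $\Delta_{kj}$ varies by at most $O(a_l/w_l)\,\epsilon^2\nu_l\tau=O(\epsilon)\tau$.

Since $\Delta_{kj}(t_0)=0$, the function is positive on $(t_0,t_1']$ and equals $(\alpha_k+O(\epsilon))\tau$ at $t_1'$. It then decreases through zero at a time of the stated form. If $t_2$ is finite, then $\Delta_{kj}(t_2)\le-\tau/2$ by (E.4). So the function stays negative during the second transition. □

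### Doubling

**Lemma 3.5.** *Every $l$-episode with $l\le n$ contains two consecutive $(l+1)$-episodes, both inside $(t_1',t_1+\tau)$. At all other times of the $l$-episode, $S_{l+1}$ is closed. The timer $T_{l3}$ is below all of $S_{l+1}$ during the first of the two episodes, until the second transition of that episode begins. It is above all of $S_{l+1}$ throughout the second episode.*

**Proof.** Let $s_k=\min_js_{kj}$ and $s_k'=\max_js_{kj}$, where $j$ ranges over $S_{l+1}$, and put $s_7=t_1+0.7\tau$. By Lemma 3.4,

$$t_1'<s_1\le s_1'<s_2\le s_2'<\dots<s_6\le s_6'<s_7<t_1+\tau.$$

Throughout the $l$-episode, outside loads relative to $S_{l+1}$ are at most $c_l+3a_l+8a_{l+1}\le c_{l+1}+4a_l$. Since $4a_l/a_{l+1}=4\epsilon/\nu_{l+1}$, the upper bound on the level required in Lemma 3.2 always holds for $S_{l+1}$.

*Step 1: before the first passage.* On $(t_0,s_1)$ the lid $L_l$ and the timers with $k=1,2,4,5$ are above $S_{l+1}$. Its outside loads are therefore at least

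$$c_l+a_l+4a_{l+1}=c_{l+1}+2a_{l+1}.$$

By Lemma 3.2, $S_{l+1}$ is closed on $[t_0,s_1]$. Hence $s_1'=s_1$.

*Step 2: the six passages.* On $(t_1',t_2)$ the outside load of $j\in S_{l+1}$ is $c_l+a_l$ plus the contribution of the timers of stage $l$. As the times $s_{1j},\dots,s_{6j}$ are passed, it takes the values

$$c_{l+1}+za_{l+1},\qquad z=2,\ 1,\ 0,\ 2,\ 1,\ 0,\ 2. \tag{16}$$

At a passage time it is the interval between two consecutive values. In particular, $S_{l+1}$ has level in $[0,2]$.

Lemma 3.2(a) now gives $D_{l+1}\le2\nu_{l+1}a_{l+1}\tau$ on $[s_1,s_7]$. At time $s_k$ the timer $T_{lk}$ is within $2D_{l+1}$ of every particle of $S_{l+1}$. It approaches each of them at speed at least $w_l/2$. Consequently

$$s_k'-s_k\le8\nu_{l+1}a_{l+1}\tau/w_l=8\epsilon^3\nu_{l+1}\tau. \tag{17}$$

*Step 3: the two episodes.* Consider the marked times $(s_1,s_2,s_2',s_3,s_3',s_4)$. Condition (E.1) holds by Step 1, and (E.2) holds by (16). The first phase has length $(0.01+O(\epsilon))\tau$, so (17) gives (E.3). Condition (E.4) follows from

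$$s_3-s_2=(0.02+O(\epsilon))\tau,\qquad s_3'-s_1=(0.03+O(\epsilon))\tau,\qquad s_4-s_3'=(0.27+O(\epsilon))\tau.$$

These times therefore form an $(l+1)$-episode. By Lemma 3.3, $S_{l+1}$ is closed at $s_4$, and so $s_4'=s_4$. The same estimates show that $(s_4,s_5,s_5',s_6,s_6',s_7)$ is an $(l+1)$-episode. Thus $S_{l+1}$ is closed at $s_7$. The statements about $T_{l3}$ follow from Lemma 3.4.

*Step 4: after the second episode.* On $(s_7,t_2']$ the particles $L_l$, $T_{l3}$ and $T_{l6}$ are above $S_{l+1}$, so its outside loads are at least $c_{l+1}+2a_{l+1}$. On $(t_2',t_3)$ they are at least $c_l+2a_l$, which is larger. By Lemma 3.2, $S_{l+1}$ remains closed. □

By the definition of $u$, the half-line $[0,\infty)$ is a $1$-episode with $t_0=0$, $t_1=t_1'=1$ and $t_2=\infty$. Applying Lemma 3.5 at the stages $1,\dots,n$ produces $2^n$ episodes of stage $n+1$. We denote them by $E_I$, where $I\subset\{1,\dots,n\}$ is the set of stages at which the second of the two episodes was chosen. Induction on the stage gives the following description.

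**Corollary 3.1.** *The episodes $E_I$ lie in $(1,2)$ and have disjoint interiors. Outside these interiors, $S_{n+1}$ is closed. Between the marked times $t_0$ and $t_2$ of $E_I$, the timer $T_{l3}$ is above all of $S_{n+1}$ if $l\in I$, and below all of it if $l\notin I$. For $l<n$ this holds throughout $E_I$.*

**Proof of Theorem 3.1.** There are $7n+2$ lids and timers. Add $N-7n-3$ probes with law $V_j(\xi)=\xi$ and total mass at most $a_{n+3}$, and apply Lemma 3.1 with $\eta=a_{n+3}$.

By Lemma 3.3, the difference $x_{L_{n+1}}-x_{L_{n+2}}$ vanishes at the start of each $E_I$ and is positive immediately afterwards. This difference is affine on each piece, so no piece contains two of these starting times. This proves (a). Part (b) follows from Corollary 3.1 with $i_l=T_{l3}$ and $j=L_{n+1}$. The last assertion follows from Lemma 3.1 by taking $\epsilon$ small. □

**Remark 3.1.** The inequalities in (b) are strict. Fix the queue of Theorem 3.1, and start the constant gain recursion of [2, Section 5] at $\theta_0$. By [2, Theorem 5.2], with probability tending to one as $\gamma\to0$, the policy uses each of the $2^n$ priority patterns for a number of busy periods of order $1/\gamma$. How small $\gamma$ must be depends on the queue.

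## 4 Hardness of predicting priorities

In this section we use the episodes $E_I$ to test all subsets of a given list of integers.

**Problem (O):** The input consists of rational numbers $\lambda_i,\mu_i,g_i$ in binary describing a stable $M/M/1$ queue, a smaller positive value of $\lambda_N$, and two classes $p,q$. Decide whether the response to this change satisfies $\theta_p(t)>\theta_q(t)$ for some $t\ge0$.

**Theorem 4.1.** *Problem (O) is NP-hard. It is #P-hard to count the maximal time intervals on which $\theta_p>\theta_q$.*

We reduce from Subset Sum. Given positive integers $m_1,\dots,m_n$ and $m$, put

$$d_I:=\sum_{l\in I}m_l-m,\qquad I\subset\{1,\dots,n\}.$$

It is NP-hard to decide whether $d_I=0$ for some $I$ [10]. Counting such sets is #P-hard. Indeed, counting the perfect matchings of a bipartite graph is #P-hard [19], and it reduces to this problem by reading the incidence vectors of the edges as integers in a large base.

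Fix $\epsilon$ and set

$$\delta:=\frac{\epsilon\,a_{n+3}}{m+\sum_lm_l},\qquad c^*:=c_{n+2}+a_{n+2}+\delta m.$$

We use three probes $H,p,q$, with masses $\delta^2,\delta^5,\delta^5$ and laws

$$V_H(\xi)=\xi+\delta^2+\delta^2\big(\xi-c^*+\tfrac\delta2\big),\qquad V_p(\xi)=\xi-\delta^3\big(\xi-c^*-\tfrac\delta2\big),\qquad V_q(\xi)=\xi. \tag{18}$$

They satisfy (12), and their total mass is at most $a_{n+3}$. We also increase the mass of $T_{l3}$ by $\delta m_l$, for $1\le l\le n$.

Fix a motion of this modified system with tolerance $\delta^5$. It is also a motion for the unmodified masses, with tolerance $\delta^5+\delta\sum_lm_l\le a_{n+3}$. All results of Section 3 therefore apply to it, with levels and outside loads computed from the unmodified masses.

The probes act as follows. In episode $E_I$, the probe $p$ tends to rise above $q$ when $d_I\le0$, while $H$ keeps the two together when $d_I\le-1$.

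**Lemma 4.1.** *The set of times in $E_I$ at which $x_p>x_q$ is empty if $d_I\ne0$. It is a non-empty interval if $d_I=0$.*

**Proof.** Let $t_0,\dots,t_3$ be the marked times of $E_I$, and write $d=d_I$. The two transitions of $E_I$ are the passages of the timers $T_{nk}$ and $T_{n,k+1}$, where $k$ is $2$ or $5$. Let $e$ be the first time at which $T_{nk}$ meets a particle of $S_{n+2}$ in $E_I$. For a probe $j$, let $e_j$ be the time at which $T_{n,k+1}$ passes $j$. Put $e'=\min(e_H,e_p,e_q)$.

*Step 1: the load above the probes.* By Lemma 3.3, $L_{n+1}$ is above $S_{n+2}$ on $(t_0,t_2']$. By (16), $S_{n+2}$ has level $a_{n+1}/a_{n+2}=\epsilon/\nu_{n+2}$ on $(t_0,e)$. Lemma 3.2 shows that it is closed on $[t_0,e]$. Thus $T_{nk}$ passes all of $S_{n+2}$ at the single time $e$.

Let $j$ be a probe and let $e<t<e_j$. The outside load of $j$ relative to $S_{n+2}$ is exactly $c_{n+2}$, and that of $L_{n+2}$ is at least $c_{n+2}$. Hence

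$$\xi_j\le c_{n+2}+a_{n+2}+2a_{n+3},\qquad\xi_{L_{n+2}}\ge c_{n+2}-a_{n+3}.$$

By (10) and (12), $L_{n+2}$ moves strictly faster than $j$, so it is above $j$ on $(e,e_j)$.

During this interval $T_{l3}$ is above $j$ exactly when $l\in I$. This follows from Corollary 3.1 for $l<n$ and from Lemma 3.4 for $l=n$. Consequently, on $(e,e_j)$ no lid or timer is tied with $j$, and the modified mass of those above $j$ is exactly

$$\ell:=c_{n+2}+a_{n+2}+\delta\sum_{l\in I}m_l=c^*+\delta d. \tag{19}$$

From here on we apply (6) and (7) with the modified masses and tolerance $\delta^5$.

*Step 2: large loads prevent overtaking.* If $x_p>x_q$ and $\xi_p\ge c^*+\delta-\delta^5$, then (7) and (18) give

$$\dot x_p-\dot x_q\le2\delta^5-\delta^3\big(\xi_p-c^*-\tfrac\delta2\big)<0. \tag{20}$$

On $(e_p,t_3)$, (16) gives $\xi_p\ge c_{n+1}+2a_{n+1}-\delta^5\ge c^*+\delta$. So once $x_p\le x_q$ holds at some time in $[e_p,t_3]$, it holds until $t_3$.

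*Step 3: the test.* On $(e,e')$, (18) and (19) give

$$\dot x_H=\ell+\delta^2+\delta^3\big(d+\tfrac12\big)+O(\delta^5),\qquad\dot x_j=\xi_j+O\big(\delta^4(|d|+1)\big),\quad j\in\{p,q\}. \tag{21}$$

Here $\xi_j=\ell+O(\delta^5)$ if $j$ is above $H$, and $\xi_j=\ell+\delta^2+O(\delta^5)$ if $j$ is below $H$. In every position, $\xi_j\le\ell+\delta^2+O(\delta^5)$. Note also that $\delta|d|\le\epsilon$.

*Case 1: $d\ge1$.* By (19), $\xi_p\ge c^*+\delta-\delta^5$ on $(e,e_p)$. Since $x_p=x_q$ at time $e$, (20) shows that $x_p\le x_q$ until $t_3$.

*Case 2: $d\le-1$.* Let $j\in\{p,q\}$. If $j$ is above $H$, then (21) gives $\dot x_H-\dot x_j=\delta^2(1+O(\epsilon))>0$. If $j$ is below $H$, it gives

$$\dot x_j-\dot x_H\ge\delta^3|d|/2-O(\delta^4|d|)>0.$$

The three probes therefore stay together on $[e,e']$. It follows that $e_p=e'$ and that $x_p=x_q$ at this time. By Step 2, $x_p\le x_q$ until $t_3$.

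*Case 3: $d=0$.* By (21), $H$ is faster than both $p$ and $q$, so it is above them on $(e,e']$. Then $\xi_p$ and $\xi_q$ both equal $c^*+\delta^2+O(\delta^5)$, and

$$\dot x_p-\dot x_q=\delta^4/2+O(\delta^5)>0.$$

Thus $x_H>x_p>x_q$ on $(e,e']$. The timer $T_{n,k+1}$ comes from below, so $e'=e_q<e_p$. On $(e_q,e_p]$ this timer is above $q$ and not above $p$, so $x_p>x_q$ there too. By Step 2, the times at which $x_p>x_q$ form a single interval. □

**Proof of Theorem 4.1.** Apply Lemma 3.1 to the modified system with $\eta=\delta^5$. This gives a queue with $7n+6$ classes. Each $a_l$ and $\nu_l$ is a power of the fixed rational $\epsilon$ with exponent $O(n^2)$. The data in (8) therefore have polynomial bit length and can be computed in polynomial time.

Outside the interiors of the episodes $E_I$ we have $x_p=x_q$, by Corollary 3.1. By Lemma 4.1, the number of maximal intervals on which $\theta_p>\theta_q$ equals the number of sets $I$ with $d_I=0$. □

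## 5 A polynomial bound for ordered classes

The timers of Section 3 reverse direction because their velocity laws cross those of the inner particles. We now show that crossings are necessary for an exponential example. Service time distributions are arbitrary in this section, subject to $W<\infty$. Consider the following condition.

**(C)** The classes can be numbered so that $(w+1/\mu_i)/g_i$ is non-increasing in $i$ for every $w\in[W,\ W/(1-\rho(\mathcal N))^2]$.

It holds if all $g_i$ are equal, if all $\mu_i$ are equal, or if $g_i$ is proportional to $1/\mu_i$.

**Theorem 5.1.** *Under condition (C), the solution of (1) has at most $N^3$ pieces for every initial condition.*

**Proof.** We work with (4).

*Step 1: the ranking changes at most $N(N-1)/2$ times.* Let $i<j$ and suppose that $y_j>y_i$. By Lemma 2.2 and (C),

$$\dot y_j=\frac{W_j+1/\mu_j}{g_j}\le\frac{W_j+1/\mu_i}{g_i}\le\frac{W_i+1/\mu_i}{g_i}=\dot y_i.$$

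The set of pairs $i<j$ with $y_j>y_i$ can therefore only shrink. This set determines the ranking of the classes by decreasing $y$, with ties broken in favor of the smaller number. So the time axis splits into at most $1+N(N-1)/2$ intervals, closed on the left and open on the right, on each of which the ranking is constant.

*Step 2: while the ranking is constant, ties are not broken.* Take one of these intervals and renumber the classes so that $y_1\ge\dots\ge y_N$ on it. For $v\in\mathcal A$ and $0\le k\le N$ put

$$Z_k(v):=\sum_{i\le k}\rho_ig_iv_i-F(\{1,\dots,k\})\ \ge0.$$

Let $t$ be an interior time, and let $v^-$ and $v^+$ be the velocities just before and just after $t$. Suppose that $\{a+1,\dots,b\}$ is a maximal tied group just before $t$, and that it separates between $k$ and $k+1$ just after $t$. Then $Z_a(v^-)=Z_b(v^-)=Z_k(v^+)=0$. With $f=v^+-v^-$, this gives

$$\sum_{a<i\le k}\rho_ig_if_i=-Z_k(v^-)-Z_a(v^+)\le0,\qquad\sum_{k<i\le b}\rho_ig_if_i=Z_b(v^+)+Z_k(v^-)\ge0. \tag{22}$$

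The group is tied at time $t$, the vector $v^-$ is constant on it, and the ranking is preserved. Hence $f$ is non-increasing on the group, and $f_k>f_{k+1}$. But then (22) forces $f_k\le0\le f_{k+1}$, a contradiction.

The velocity depends only on the ordering, so every change of velocity at an interior time merges at least two groups. Each interval of Step 1 thus meets at most $N$ pieces. The total is at most $N(1+N(N-1)/2)\le N^3$. □

## 6 A consequence for total variation flow

The analysis of Section 3 used only the inequalities (6), so it applies to other dynamics that satisfy them.

Consider a graph with vertex weights $\omega_i>0$ and symmetric edge weights $\kappa_{ij}\ge0$. Its *total variation flow* is the gradient flow of $\sum_{i<j}\kappa_{ij}|x_i-x_j|$ for the inner product $\sum_i\omega_ix_ix_i'$. That is,

$$\omega_i\dot x_i=\sum_{j\ne i}\kappa_{ij}\chi_{ij}, \tag{23}$$

where $\chi_{ij}=-\chi_{ji}\in[-1,1]$, and $\chi_{ij}=\operatorname{sgn}(x_j-x_i)$ whenever $x_j\ne x_i$.

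**Corollary 6.1.** *For every $n\ge1$ there are a graph on $7n+4$ vertices, with rational vertex and edge weights of bit length polynomial in $n$, and an initial condition for which the total variation flow has at least $2^n$ affine pieces.*

**Proof.** Take the particle system of Section 3 without probes, and set $\omega_i=r_i/k_i$ and $\kappa_{ij}=r_ir_j/2$. Add to the right side of (23) the source term

$$\beta_i(t):=\omega_i\,V_i\Big(u(t)+\tfrac12\big(r(\mathcal C)-r_i\big)\Big),$$

and start from $x(0)=0$. On each of $[0,1]$ and $[1,\infty)$ this is the gradient flow of a polyhedral convex function. By the proof of Lemma 2.1 it has finitely many affine pieces. Moreover,

$$\dot x_i=V_i(\xi_i),\qquad\xi_i=u(t)+\sum_{j\ne i}r_j\,\frac{1+\chi_{ij}}2.$$

Thus $x$ is a motion with tolerance $0$. As in the proof of Theorem 3.1, it has at least $2^n$ pieces in $[1,2]$.

On $[1,2]$ the sources are constant, and they can be replaced by two new vertices of weight one. Join the first to each $i$ by an edge of weight $\max(\beta_i,0)$, and the second by an edge of weight $\max(-\beta_i,0)$. Start the old vertices at $x(1)$. Start the first new vertex high enough, and the second low enough, that neither meets an old vertex within one unit of time. During that time the old vertices of the flow (23) follow $x$. □
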